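# Generic quadratic growth in smooth vector optimization and the number of objectives

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Much of the quantitative stability theory of scalar optimization rests on quadratic growth of the objective around the solution set. This condition yields Hölder calmness of solutions of order 1/2 (see Bonnans and Shapiro [3], Studniarski and Ward [14]). It holds generically, by Morse theory in the smooth case and by Drusvyatskiy, Ioffe and Lewis [6] in the semialgebraic case.

For vector problems, Bednarczuk [1] derived Hölder calmness at solutions which are both strict and strong. When both properties are of order 2 she obtained the exponent 1/4, and pointed out the contrast with the scalar case. This leads to the question whether a typical smooth vector problem is as well posed as a typical scalar one.

The structure of generic Pareto sets was investigated by Smale [13], de Melo [5] and Wan [17]. Rocca [12] obtained density and genericity results for well-posedness at a single solution. Jiao, Lee and Pham [10] gave Hölder estimates under nondegeneracy at infinity. To our knowledge, these works do not determine the generic order of growth around the whole solution set.

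In the present paper we show that the answer depends on the dimensions. We minimize $m$ objectives of class $C^k$, $4\le k\le\infty$, in the componentwise order, over a compact $n$-dimensional manifold without boundary. No convexity is assumed. We prove the following.

* If $m\le\frac23n+2$ or $m\ge 2n$, then an open dense set of problems has quadratic growth around the whole solution set. For these problems the solutions are upper Hölder of order 1/2 (Theorems 6.1 and 6.2).
* If $\frac13(2n+10)\le m\le\frac12(3n-5)$, then on a nonempty open set of problems there is no growth of any order below 3 (Theorem 7.1).
* If $n+2\le m\le 2n-58$, then on a nonempty open set of problems there is no growth of any order below 11/5 (Theorem 7.2).

Thus, for large $n$, generic quadratic growth is lost at $m=\frac23n+O(1)$ and returns at $m=2n-O(1)$. A bounded number of cases remains undecided for each $n$: the value $m=\lfloor 2n/3\rfloor+3$, and at most 57 values just below $2n$. In the classical range $m\le n$, only the first of these can occur.

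Smale's assumption that the Jacobian has rank at least $m-1$ is generic when $m\le\frac12(n+3)$. To reach $\frac23n+2$ we must treat points of rank $m-2$, at which the Lagrangian may be highly degenerate. The main tool is an inequality of Fefferman–Phong type on quadrics (Section 5). Its constant does not depend on the quadric, so no classification of the degenerate minima is needed.

## 2 Preliminaries

Let $A_0$ be a compact $C^\infty$ manifold without boundary, of dimension $n\ge1$. By the Nash–Tognoli theorem [2] we may assume that $A_0$ is a smooth semialgebraic submanifold of some $R^\nu$. Different smooth embeddings give equivalent distances. For a mapping $f$ on $A_0$, the differential $Df(x)$ acts on the tangent space at $x$. A property is *generic* if it holds on an open dense subset of $C^k(A_0,R^m)$, where $4\le k\le\infty$ is fixed.

The space $R^m$ is ordered by $\mathcal K=R^m_+$, and $e=(1,\dots,1)$. For $\lambda\in\mathcal K$ we put $|\lambda|_1=\sum_i\lambda_i$. The letters $C$ and $c$ denote positive constants which may change from line to line.

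We use Thom's transversality theorem [8], semialgebraic choice and cell decomposition [2], and the following two facts.

**(F1)** Let $\varphi(P,t)$ be a bounded semialgebraic function on $U\times(0,1)$, where $U$ is a nonempty open subset of a Euclidean space. Then there are a nonempty open $U'\subset U$ and $t_0,C>0$ such that $\varphi$ is $C^1$ and $|\partial_P\varphi|\le C|\varphi|$ on $U'\times(0,t_0)$.

Indeed, by the Puiseux theorem with parameters (Pawłucki [11]), for some integer $l\ge1$ the function $\varphi(P,t^l)$ extends analytically across $t=0$ over an open subset of $U$. Over a smaller open subset it is either zero or a power of $t$ times a nonvanishing analytic function.

**(F2)** The pairs $(H_1,H_2)$ of symmetric $N\times N$ matrices with $\det(H_1-\tau H_2)=0$ for all $\tau$ form an algebraic set of codimension at least $N+1$ (Waterhouse [18]).

## 3 Growth and well-posedness of vector optimization problems

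Consider the problem

$$\mathcal K-\min\ f(x)\quad\text{subject to } x\in A_0. \tag{$P_0$}$$

The *solution set* $S(f)$ consists of those $x\in A_0$ for which $y\in A_0$ and $f(y)\le f(x)$ imply $f(y)=f(x)$. We measure the loss of optimality by the usual gap function (see e.g. [15]),

$$\Delta_f(x)=\max_{y\in A_0}\min_i\,[f_i(x)-f_i(y)].$$

It is nonnegative and Lipschitz, and $|\Delta_f-\Delta_g|\le2\|f-g\|_\infty$. Its zero set is the set $WS(f)$ of *weak solutions*.

**Definition 3.1** *The problem $(P_0)$ has* **growth of order** $\gamma$ *if there is $\alpha>0$ such that*

$$\Delta_f(x)\ge\alpha\operatorname{dist}(x,WS(f))^\gamma\quad\text{for all }x\in A_0.$$

*Growth of order 2 is called* **quadratic growth**.

For $m=1$ this is the usual notion. We shall need the following description of the Clarke subdifferential $\partial\Delta_f$.

**Lemma 3.1** *Let $\varepsilon=\Delta_f(x)$ and $\xi\in\partial\Delta_f(x)$. There are $y_0,\dots,y_n\in A_0$ and $\lambda^0,\dots,\lambda^n\in\mathcal K$ with $\sum_j|\lambda^j|_1=1$ such that*

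$$\xi=\sum_j\lambda^jDf(x),\qquad \lambda^jDf(y_j)=0,\qquad f(y_j)\le f(x)-\varepsilon e,$$

*and $f_i(y_j)=f_i(x)-\varepsilon$ whenever $\lambda^j_i>0$.*

**Proof.** Suppose first that $\Delta_f$ is differentiable at $x$, and let $y$ realize the maximum. The function

$$(x',y')\mapsto\max_i\,[\Delta_f(x')+f_i(y')-f_i(x')]$$

is nonnegative and vanishes at $(x,y)$. Hence some convex combination of the differentials of the active terms is zero. This gives the assertion for $\xi=D\Delta_f(x)$, with a single pair $(y,\lambda)$.

These relations pass to limits, and $\partial\Delta_f(x)$ is the convex hull of limits of differentials [4]. Carathéodory's theorem completes the proof. □

## 4 A generic regularity condition

For $x,y_0,\dots,y_n\in A_0$ and $\lambda^0,\dots,\lambda^n\in\mathcal K$ put

$$\delta=\Big|\sum_j|\lambda^j|_1(y_j-x)\Big|+\sum_j|\lambda^j|_1|y_j-x|^2,$$

$$\mathcal R_f=\Big|\sum_j\lambda^jDf(x)\Big|+\sum_j|\lambda^jDf(y_j)|+\sum_{i,j}\lambda_i^j\,|f_i(y_j)-f_i(x)|.$$

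The theorem below holds for all $n$ and $m$. Its proof is modelled on Teissier's idealistic Bertini theorem [16] and on Sard theorems for tame mappings (Ioffe [9]).

**Theorem 4.1** *For generic $f$ there is $L>0$ such that*

$$\delta\le L\,\mathcal R_g \tag{1}$$

*for all $g$ in a $C^3$-neighbourhood of $f$ and all choices of $x,y_j,\lambda^j$.*

**Proof.** The property is open by its formulation, so we only prove density. Let $f$ be a polynomial mapping, and let $\mathcal P$ be the space of polynomial mappings $R^\nu\to R^m$ of degree at most 2. For $P\in\mathcal P$ let $L(P)\in[0,\infty]$ be the least constant in (1) for $g=f+P$. This is a semialgebraic function of $P$.

Suppose that $L(P)=\infty$ on an open ball $U$. Choose $x,y_j,\lambda^j$ as semialgebraic functions of $(P,t)\in U\times(0,1)$ so that $\mathcal R_{f+P}<t\delta$. Apply (F1) successively to the coordinates of $x$ and $y_j$, and to

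$$\varphi_{ij}(P,t)=(f+P)_i(y_j)-(f+P)_i(x).$$

Differentiate $\varphi_{ij}$ in a direction $P'\in\mathcal P$, multiply by $\lambda^j_i$, and add. The derivatives of $x$ and $y_j$ are tangent to $A_0$ and bounded by $C\|P'\|$. The chain rule therefore gives

$$\Big|\sum_j\langle\lambda^j,P'(y_j)-P'(x)\rangle\Big|\le C\|P'\|\,\mathcal R_{f+P}.$$

Taking $P'=\langle b,\cdot\rangle e$ with $|b|=1$, and then $P'=|\cdot-x|^2e$, we get $\delta\le C\mathcal R_{f+P}<Ct\delta$. This is impossible for small $t$.

Hence $L(P)$ is finite and continuous on an open dense subset of $\mathcal P$. Take $P_0$ in this subset and put $f_1=f+P_0$. Such mappings $f_1$ are dense in $C^k(A_0,R^m)$.

Let $g=f_1+h$, where $h$ is extended to $R^\nu$ with a small $C^3$-norm $\eta$. Given $x$, let $P$ be the Taylor polynomial of degree 2 of $h$ at $x$. The value and the differential of $h-P$ at any $y\in A_0$ are bounded by $C\eta|y-x|^2$. With $L=L(P_0)+1$ we obtain

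$$\delta\le L\mathcal R_{f_1+P}\le L\mathcal R_g+CL\eta\,\delta .$$

For small $\eta$ this gives (1) with the constant $2L$. □

## 5 Square roots of nonnegative polynomials on quadrics

Fefferman and Phong [7] showed that a nonnegative function with bounded derivatives up to order four is a sum of squares of $C^{1,1}$ functions. Consequently its square root is supported from below by paraboloids of fixed opening. We need such supports when nonnegativity is known only on a quadric.

**Lemma 5.1** *Let $V=\{y\in R^l: a(y)+q(y)=0\}$, where $a$ is linear and $q$ is a quadratic form. Let $T$ be a polynomial of degree at most 4 with quartic part $T_4$, and let $M\ge0$. If*

*(i) $T\ge0$ on $V$ and $T(0)>0$,*

*(ii) $T_4(y)\le M^2|y|^4$ for all $y$,*

*(iii) either $a=0$, or $a$ takes both signs on $V$,*

*then there is $b\in R^l$ such that*

$$\sqrt{T(y)}\ge\sqrt{T(0)}+\langle b,y\rangle-M|y|^2\quad\text{for all }y\in V.$$

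**Proof.** For $y\in V$ put

$$\Phi(y)=\sqrt{T(y)}-\sqrt{T(0)}-D\sqrt T(0)y+M|y|^2 .$$

It suffices to find $\beta\in R$ with $\Phi\ge\beta a$ on $V$.

Let $\Gamma\subset V$ be a line, a hyperbola, or a pair of crossing lines, with $0\in\Gamma$. Then $T=|B|^2$ on $\Gamma$ for an $R^2$-valued polynomial $B$ of degree at most 2. This follows from the fact that a nonnegative polynomial in one variable is a sum of two squares:

* On a line it is immediate.
* On a hyperbola, written as $XY=1$ in affine coordinates, decompose $X^4T(X,1/X)$ and divide by $X^4$.
* On $XY=0$, choose $B'(X)$ and $B''(Y)$ on the two axes and rotate $B''$ so that $B'(0)=B''(0)$. Then take $B'(X)+B''(Y)-B'(0)$.

Put $\psi=\langle B(0),B\rangle/|B(0)|$, and let $\psi_2$ be its quadratic part. We have $|\psi|\le\sqrt T$ on $\Gamma$ and $\psi(0)=\sqrt{T(0)}$. Letting $y$ tend to infinity along $\Gamma$ and using (ii), we get

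$$\psi_2(h)+M|h|^2\ge0\quad\text{for each asymptotic direction }h\text{ of }\Gamma. \tag{2}$$

If $y\in V$ and $a(y)=0$, the line through $0$ and $y$ lies in $V$. On this line $\psi$ and $\sqrt T$ have the same derivative at $0$, so (2) gives $\Phi(y)\ge0$. This settles the case $a=0$.

Now let $y_+,y_-\in V$ satisfy $a(y_+)>0>a(y_-)$. Then $q(y_+)<0<q(y_-)$, so these points span a plane on which $q$ is indefinite. The intersection $\Gamma$ of this plane with $V$ is a hyperbola or a pair of crossing lines, and $0$ is a smooth point of $\Gamma$.

Choose linear coordinates in the plane with $q=XY$. By (2), the coefficients of $X^2$ and $Y^2$ in $\psi_2+M|\cdot|^2$ are nonnegative. Hence $\psi_2+M|\cdot|^2\ge\vartheta q$ for some $\vartheta\in R$. Since $q=-a$ on $\Gamma$, there is a linear function $\ell$ with

$$\sqrt{T(y)}+M|y|^2\ge\sqrt{T(0)}+\ell(y)\quad\text{on }\Gamma .$$

Equality holds at $0$, so $\ell-D\sqrt T(0)$ vanishes on the tangent line to $\Gamma$ at $0$. On the plane it is therefore a multiple of $a$. Consequently

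$$\frac{\Phi(y_-)}{a(y_-)}\le\frac{\Phi(y_+)}{a(y_+)} .$$

Any $\beta$ between the supremum of the left side and the infimum of the right side has the required property. □

**Lemma 5.2** *Let $\varphi_1,\varphi_2$ be $C^4$ functions on a closed ball centred at $0\in R^l$, vanishing at $0$, and let $0<\varepsilon\le\varepsilon'\le1$. If*

*(i) $D^3(\varphi_1-\varphi_2)(0)=0$,*

*(ii) $\max(\varphi_1,\varphi_2)\ge-\varepsilon'$ on the ball,*

*then there is $b\in R^l$, $|b|\le C$, such that*

$$\max(\varphi_1(y),\varphi_2(y))\le-\varepsilon\quad\Longrightarrow\quad\langle b,y\rangle+C|y|^2\ge\frac{\varepsilon}{2\sqrt{\varepsilon'}} .$$

*The constant $C$ depends only on $l$, the radius of the ball and a bound for the $C^4$-norms.*

**Proof.** Put $F=(\varphi_1+\varphi_2)/2$. Let $F_3$ and $Q$ be the Taylor polynomials of degree 3 at $0$ of $F$ and of $(\varphi_1-\varphi_2)/2$, respectively. By (i), $Q$ has degree at most 2.

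Put $T_0=\varepsilon'+F_3+M^2|y|^4$. For a sufficiently large $M$, depending only on the stated data,

$$T_0+|Q|\ge0\quad\text{on }R^l .$$

Inside the ball this follows from (ii) and Taylor's formula. Outside it, the quartic term dominates $F_3$.

Apply Lemma 5.1 in $R^{l+2}$ to

$$V=\{(y,s_1,s_2):Q(y)+s_1^2-s_2^2=0\},\qquad T=T_0(y)+s_1^2+s_2^2 .$$

Condition (iii) holds because $V$ projects onto $R^l$. Above each $y$ there are points $(y,\pm s)\in V$ with $|s|^2=|Q(y)|$. Averaging the inequalities at these two points, we get a vector $b_0$ with

$$\sqrt{T_0(y)+|Q(y)|}\ge\sqrt{\varepsilon'}+\langle b_0,y\rangle-M(|y|^2+|Q(y)|)\quad\text{for all }y\in R^l . \tag{3}$$

Taking $|y|=1$ shows that $|b_0|\le C$.

Suppose that $\max(\varphi_1(y),\varphi_2(y))\le-\varepsilon$. The left side of (3) is then at most $\sqrt{\varepsilon'-\varepsilon}+C|y|^2$. Since both $\varphi_i(y)$ are negative, we also have

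$$|Q(y)|\le-F(y)+C|y|^4\le-DF(0)y+C|y|^2 .$$

Substitute these estimates into (3) and use $\sqrt{\varepsilon'}-\sqrt{\varepsilon'-\varepsilon}\ge\varepsilon/(2\sqrt{\varepsilon'})$. □

## 6 Generic quadratic growth and Hölder stability of solutions

If $\lambda\in R^m$ and $\lambda Df(x)=0$, the Hessian of $\langle\lambda,f\rangle$ at $x$ is intrinsically defined.

**Definition 6.1** *A point $x\in A_0$ is* **ordinary** *for $f$ if one of the following holds:*

*(a) $Df(x)$ is injective;*

*(b) $\operatorname{rank}Df(x)\ge m-1$;*

*(c) $\operatorname{rank}Df(x)=m-2$, and for some $\lambda\in R^m$ with $\lambda Df(x)=0$ the Hessian of $\langle\lambda,f\rangle$ is nondegenerate on $\ker Df(x)$.*

In (c) there is no sign condition on $\lambda$ or on the Hessian. Thus (c) is not a second order sufficient condition.

**Lemma 6.1** *If $3m\le2n+6$ or $m\ge2n$, then for generic $f$ all points are ordinary.*

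**Proof.** Being ordinary is an open condition on the 2-jet, so only density needs proof. For $m\ge2n$, immersions are dense [8].

Let $3m\le2n+6$ and $m\ge2$, and put $N=n-m+2\ge1$. The jets of rank at most $m-3$, if there are any, have codimension $3(N+1)$. The jets of rank $m-2$ have codimension $2N$.

For a jet of rank $m-2$, a basis of $\{\lambda:\lambda Df(x)=0\}$ gives a pair of quadratic forms on the $N$-dimensional kernel. This pair depends linearly and surjectively on the second derivatives. By (F2), failure of (c) adds at least $N+1$ to the codimension.

Hence the jets which are not ordinary form a semialgebraic set of codimension at least $3N+1>n$. Thom's theorem applies. □

**Lemma 6.2** *Let all points be ordinary for $f$. There are $C,\varepsilon_0>0$ and a $C^4$-neighbourhood of $f$ with the following property. If $g$ lies in this neighbourhood and $0<\varepsilon=\Delta_g(x)\le\varepsilon_0$, then for some $b\in R^\nu$ with $|b|\le C$,*

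$$\langle b,y-x\rangle+C|y-x|^2\ge\sqrt\varepsilon\quad\text{whenever }y\in A_0,\ g(y)\le g(x)-\varepsilon e. \tag{4}$$

**Proof.** By compactness we may restrict $x$ to a small neighbourhood of a fixed $\bar x$. Points $y$ at a fixed distance from $x$ are handled by the quadratic term. By Taylor's formula it suffices to find a function $h$ near $\bar x$, with uniformly bounded $C^2$-norm, such that $h(x)=0$ and $h(y)\ge c\sqrt\varepsilon$ for the nearby points $y$ in (4). All neighbourhoods and constants below are uniform for $(g,x)$ near $(f,\bar x)$.

In case (a) we work in a chart. We have

$$g(2y-x)\le g(x)-(2\varepsilon-C|y-x|^2)e .$$

Since $\Delta_g(x)=\varepsilon$, this gives $\varepsilon\le C|y-x|^2$. By injectivity, $\sum_i|g_i(x)-g_i(y)|\ge c|y-x|$. Hence $h=\sum_i(g_i(x)-g_i)$ has the required property.

In the other cases put $r=\operatorname{rank}Df(\bar x)$. If $r=m$, then $\Delta_g(x)$ is bounded away from zero, and there is nothing to prove for small $\varepsilon_0$.

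Let $r=m-1$ or $r=m-2$. After renumbering, $p=(g_1,\dots,g_r)$ is part of a local coordinate system $(z,p)$. Write $x=(z_x,p_x)$. For $s\in R^r$ put $s^2=(s_1^2,\dots,s_r^2)$ and

$$\varphi_i(z,s)=g_{r+i}(z_x+z,\,p_x-s^2)-g_{r+i}(x),\qquad 1\le i\le m-r .$$

If $r=m-1$, put $\varphi_2=\varphi_1$.

On a fixed ball we have $\max(\varphi_1,\varphi_2)\ge-C\varepsilon$. Otherwise, for $C$ large, every objective at $(z_x+z,\,p_x-s^2-2\varepsilon(1,\dots,1))$ would be at least $2\varepsilon$ below its value at $x$.

If $r=m-1$, assumption (i) of Lemma 5.2 is trivial. If $r=m-2$, condition (c) gives a number $\tau>0$ for which

$$H=\partial_z^2(\varphi_1-\tau\varphi_2)(0)$$

is uniformly invertible. Replace $\varphi_2$ by $\tau\varphi_2$. Both functions are even in $s$, so their difference has an expansion

$$a(z)+\tfrac12\langle Hz,z\rangle+q(s)+\langle z,G(z,s)\rangle+O(|(z,s)|^4),$$

where $a$ is linear, $q$ is a quadratic form, and $G$ is a homogeneous quadratic mapping, even in $s$. The substitution

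$$z=z'-H^{-1}G(z',s)$$

is a local change of variables with uniformly bounded derivatives, and it cancels all cubic terms. Thus assumption (i) holds in the variables $(z',s)$. For $r=m-1$ put $z'=z$.

A nearby point $y$ in (4) has the form $(z_x+z,\,p_x-s^2)$, with $\max(\varphi_1,\varphi_2)\le-c\varepsilon$ at both $(z,\pm s)$. Apply Lemma 5.2 with the levels $c\varepsilon$ and $C\varepsilon$, and average over $\pm s$. Since $|z-z'|\le C(|z|^2+|s|^2)$, we get a bounded vector $b'$, independent of $y$, such that

$$\langle b',z\rangle+C(|z|^2+|s|^2)\ge c\sqrt\varepsilon .$$

Here $|s|^2=\sum_{i\le r}(g_i(x)-g_i(y))$. Hence the left side is the required function $h(y)$. □

We can now prove the main positive result.

**Theorem 6.1** *Let $A_0$ be a compact $n$-dimensional manifold without boundary, and let $4\le k\le\infty$. If $m\le\frac23n+2$ or $m\ge2n$, then for generic $f\in C^k(A_0,R^m)$ the set $WS(f)$ is the closure of $S(f)$, and there is $\alpha>0$ such that*

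$$\Delta_g(x)\ge\alpha\operatorname{dist}(x,WS(g))^2 \tag{5}$$

*for all $x\in A_0$ and all $g$ in a $C^4$-neighbourhood of $f$.*

**Proof.** Let $f$ satisfy the conclusions of Theorem 4.1 and Lemma 6.1, and let $g$ be close to $f$. Suppose that $0<\varepsilon=\Delta_g(x)\le\varepsilon_0$ and $\xi\in\partial\Delta_g(x)$. For the points and multipliers of Lemma 3.1 we have $\mathcal R_g=|\xi|+\varepsilon$.

Apply (4) to each $y_j$, multiply by $|\lambda^j|_1$, and add. By (1),

$$\sqrt\varepsilon\le C\delta\le CL(|\xi|+\varepsilon).$$

After decreasing $\varepsilon_0$ we obtain a constant $c_0>0$ with

$$|\xi|\ge c_0\sqrt{\Delta_g(x)} . \tag{6}$$

We conclude by the standard Ekeland argument. Given $x_0$ with $\Delta_g(x_0)\le\varepsilon_0$, let $x$ minimize $\sqrt{\Delta_g}+\frac{c_0}4|\cdot-x_0|$ on $A_0$. Then $\Delta_g(x)\le\varepsilon_0$.

If $\Delta_g(x)>0$, the optimality condition gives $\xi\in\partial\Delta_g(x)$ with $|\xi|\le\frac{c_0}2\sqrt{\Delta_g(x)}$, contrary to (6). Hence $x\in WS(g)$ and $\frac{c_0}4|x-x_0|\le\sqrt{\Delta_g(x_0)}$. This proves (5) when the gap is at most $\varepsilon_0$. For larger gaps (5) follows from the boundedness of $A_0$.

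Finally, put $g_t=f+t(\sum_if_i)e$ with $t>0$. If $f(y)\le f(x)$ and $f(y)\ne f(x)$, then every component of $g_t(y)$ is below that of $g_t(x)$. Therefore $WS(g_t)\subset S(f)$. For $x\in WS(f)$ we have $\Delta_{g_t}(x)\le Ct$, so (5) gives $\operatorname{dist}(x,S(f))\le C\sqrt t$. Let $t\to0$. □

Well-posedness is defined in [1] through the sets

$$\Pi(\varepsilon)=\{x\in A_0:f(x)\le f(\bar x)+\varepsilon\text{ for some }\bar x\in S(f)\},\qquad\varepsilon\in R^m .$$

Since $\Delta_f\le|\varepsilon|$ on $\Pi(\varepsilon)$, Theorem 6.1 places $\Pi(\varepsilon)$ within distance $C|\varepsilon|^{1/2}$ of $S(f)$.

Consider next the parametric problems

$$\mathcal K-\min\ f(u,x)\quad\text{subject to }x\in A(u), \tag{$P_u$}$$

where $u$ belongs to a normed space, $A(u)\subset R^\nu$, $A(u_0)=A_0$ and $f(u_0,\cdot)=f_0$. The perturbed data need not be smooth.

**Theorem 6.2** *Let $m\le\frac23n+2$ or $m\ge2n$. If*

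*(i) $f_0$ belongs to the open dense set of Theorem 6.1,*

*(ii) the Hausdorff distance between $A(u)$ and $A_0$ is at most $L\|u-u_0\|$,*

*(iii) $|f(u,x)-f_0(x')|\le L(\|u-u_0\|+|x-x'|)$ for $x\in A(u)$, $x'\in A_0$,*

*then every weak solution $x(u)$ of $(P_u)$ satisfies*

$$\operatorname{dist}(x(u),S(f_0))\le C\|u-u_0\|^{1/2}\quad\text{for }\|u-u_0\|\le1 .$$

**Proof.** Put $t=\|u-u_0\|$ and choose $x\in A_0$ within $2Lt$ of $x(u)$. Every $y\in A_0$ is within $2Lt$ of some $y'\in A(u)$, and $f_i(u,y')\ge f_i(u,x(u))$ for some $i$. By (iii), $\Delta_{f_0}(x)\le Ct$. Apply Theorem 6.1. □

## 7 Open sets of problems without quadratic growth

Both examples start from a polynomial mapping $f^0$ on a small coordinate cube, with coordinates $(z,p)$. It has the following properties.

* $f^0(0)=0$, and $\max_if_i^0>0$ away from $0$.
* The coordinates $p_i$ are among the objectives.
* Three further objectives $G_1,G_2,G_3$ have negative derivatives in every $p_i$.

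We extend $f^0$ to $A_0$ as $\chi f^0+(1-\chi)e$, where $0\le\chi\le1$ is a cutoff function equal to 1 near $0$. For $f$ close to $f^0$ in $C^4$, we again use the corresponding objectives as coordinates, and we keep the same names for all functions. Two observations will be used.

**(A)** If $f$ is close to $f^0$ and $x$ is close to $0$, every $y$ with $f(y)\le f(x)$ lies in a prescribed small cube. Take such a $y$ realizing $\Delta_f(x)$. Then $p_y\le p_x$, and monotonicity gives

$$G_l(z_y,p_x)\le G_l(x)-\Delta_f(x),\qquad l=1,2,3 .$$

**(B)** Suppose that passing from $x$ to $y$ inside the cube increases none of the objectives used as coordinates and strictly decreases all the others. Then $x\notin WS(f)$, because those coordinates can be decreased slightly as well.

In both proofs we first choose a small constant $c$, then take $f$ sufficiently close to $f^0$, and finally let $\sigma\to0$.

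**Theorem 7.1** *If $\frac13(2n+10)\le m\le\frac12(3n-5)$, there is a nonempty open set of mappings $f\in C^k(A_0,R^m)$, each of which admits, for all small $\sigma>0$, points $x_\sigma$ with*

$$\Delta_f(x_\sigma)\le C\sigma^3,\qquad\operatorname{dist}(x_\sigma,WS(f))\ge c\sigma .$$

*None of these problems has growth of order less than 3.*

**Proof.** *The model.* Put $N=\max(2,n-m+3)$, $r=n-N$ and $E=m-r-3\ge0$. The assumed inequalities give $r\ge2N+1+2E$, and $E>0$ only if $N=2$.

Let $z=(\zeta,v)\in\mathbb C\times R^{N-2}$ and $p\in R^r$. Among the coordinates of $p$ single out

$$\alpha\in R,\qquad a,\beta\in\mathbb C,\qquad b\in\mathbb C^{N-2},\qquad d_1,\dots,d_E\in\mathbb C .$$

With $\omega=\exp(2\pi i/3)$ put

$$F=|v|^2-\operatorname{Re}\zeta^3+\alpha|\zeta|^2+\operatorname{Re}(\beta\zeta),\qquad Q=\zeta^2-a\bar\zeta+b\cdot v .$$

The objectives are $p_1,\dots,p_r$ together with

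$$G_l=F+\operatorname{Re}(\omega^lQ)-\sum_ip_i\quad(l=1,2,3),\qquad H_j=\operatorname{Re}(d_j\zeta)-|\zeta|^2\quad(1\le j\le E).$$

If $p\le0$, then $\max_lG_l\ge F+\frac12|Q|+\sum_i|p_i|$, which is positive on a punctured neighbourhood of $0$. Thus $f^0$ has the required properties. For a nearby $f$, the formula for $G_l$ defines perturbed functions $F$ and $Q$.

*The degenerate point persists.* For $\theta\in\mathbb C$ put $F_\theta=F+\operatorname{Re}(\theta Q)$. Consider the following equations:

* $\partial_zF=0$, $\partial_zQ=0$ and $\partial_zH_j=0$ for all $j$;
* the Schur complement of the $v$-block of $\partial_z^2F_\theta$ is zero.

These are $3N+2E+3$ real equations in equally many unknowns $z,\alpha,a,\beta,b,d_j,\theta$, the remaining coordinates being zero. For $f^0$, the linearization of the first group at the origin determines $z,a,\beta,b,d_j$. The linearization of the Schur complement is the quadratic form

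$$h\mapsto2\alpha|h|^2+2\operatorname{Re}((\theta-3\zeta)h^2),$$

which then determines $\alpha$ and $\theta$. Hence the system has a solution near the origin for every $f$ near $f^0$.

Translate the point so obtained to $0$. After a linear change of $z$ close to the identity, $\partial_z^2F_\theta(0)$ is positive semidefinite and its kernel is the $\zeta$-plane.

The linear mapping $\xi\mapsto D(\partial_zF_\theta)(0)\xi$ is onto. For $f^0$ it annihilates the unit vector in the direction $\operatorname{Re}a$. Choose $\xi$ in its kernel close to that unit vector, and put $x_\sigma=\sigma\xi$.

*The gap is small.* Consider an increment $z=(\zeta,v)$ at $x_\sigma$, with $p$ fixed. In a sufficiently small cube, the increment of $G_l$ differs from $|v|^2+\operatorname{Re}(\omega^l\zeta^2)$ by at most $C\sigma|z|+\frac14|z|^2$. The largest of these three quadratic expressions is at least $\frac12|z|^2$. Thus the increment given by (A) satisfies $|z|\le C\sigma$.

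Since $\theta$ is small, $F_\theta-\sum_ip_i$ is a convex combination of the $G_l$. The corresponding increment of $F_\theta$ is therefore at most $-\Delta_f(x_\sigma)$. It is also at least $-C\sigma^3$, because $\partial_zF_\theta(x_\sigma)=O(\sigma^2)$ and $\partial_z^2F_\theta(0)\ge0$. Hence $\Delta_f(x_\sigma)\le C\sigma^3$.

*There are no weak solutions nearby.* Let $|x-x_\sigma|\le c\sigma$. Consider the increments at $x$ along $(\sigma\zeta,0,0)$, where $|\zeta|\le2$. After division by $\sigma^2$, $\sigma^2$ and $\sigma^3$ respectively, the increments of $Q$, $H_j$ and $F_\theta$ are

$$\zeta^2-\bar\zeta,\qquad-|\zeta|^2,\qquad\ell(\zeta)-\operatorname{Re}\zeta^3,$$

up to errors which are uniformly as small as we wish. Here $\ell$ is a real linear function depending on $x$ and $\sigma$, on which no bound is needed.

The cube roots of unity are nondegenerate zeros of $\zeta^2-\bar\zeta$. By degree theory, the increment of $Q$ vanishes at a point near each of them. The convex hull of these three points contains $0$, so $\ell\le0$ at one of them. At that point the increments of $F_\theta$, of all $G_l$ and of all $H_j$ are negative. By (B), $x\notin WS(f)$. □

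In the example above each additional objective $H_j$ uses two parameters. In the next one it uses only one.

**Theorem 7.2** *If $n+2\le m\le2n-58$, there is a nonempty open set of mappings $f\in C^k(A_0,R^m)$, each of which admits, for all small $\sigma>0$, points $x_\sigma$ with*

$$\Delta_f(x_\sigma)\le C\sigma^{11},\qquad\operatorname{dist}(x_\sigma,WS(f))\ge c\sigma^5 .$$

*None of these problems has growth of order less than $11/5$.*

**Proof.** *An auxiliary inequality.* For $Z\in R$ and $V_1,V_2\ge0$ put $X=V_1+V_2$, $Y=V_1-V_2$ and

$$Q=Z^3-Z-6Y,\qquad F=2X+ZY-3.98\,Y^2,\qquad B=X(X-1-\kappa)-\kappa Z^2 .$$

We claim that, for sufficiently small $\kappa,\mu>0$,

$$\mu F+\tfrac12|Q|\ge0\quad\text{on }\{B\le0\}. \tag{7}$$

Consider the compact set $\Gamma=\{X\le1,\ Q=0\}$. By the symmetry $(Z,Y)\mapsto(-Z,-Y)$, assume $Y\ge0$. On $\Gamma$, either $-1\le Z\le0$ and $Y\le1/15$, or $1\le Z\le2$ and $Y\le Z-1$. In both cases $2+Z-3.98\,Y\ge0.02$. Hence $F\ge0.02\,X$ on $\Gamma$.

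Near the three points of $\Gamma$ with $X=0$ we have $F\ge0$, since $|Y|\le X$. Thus $F\ge0$ on a neighbourhood of $\Gamma$ relative to $\{V_1,V_2\ge0\}$.

For $\kappa\le1$ we have $X\le2+|Z|$ on $\{B\le0\}$. On this set, therefore,

$$|Q|\ge|F|+Z^2\quad\text{for }|Z|\ge Z_0, \tag{8}$$

with an absolute constant $Z_0$. On the remaining compact part of $\{B\le0\}$, outside the neighbourhood of $\Gamma$, $|Q|$ is bounded away from zero when $\kappa$ is small. This proves (7). Fix such $\kappa$ and $\mu$.

Now put $z=(w,v_1,v_2)=(\sigma^3Z,\sigma^4V_1,\sigma^4V_2)$ and

$$g^\sigma_{1}=\sigma^9(\mu F-\sigma^2Z^2+Q),\qquad g^\sigma_{2}=\sigma^9(\mu F-\sigma^2Z^2-Q),\qquad g_3^\sigma=\sigma^8B .$$

These are polynomials in $z$ of degree at most 3, without constant terms. As $\sigma\to0$, their coefficients tend to those of $g^0=(w^3,-w^3,(v_1+v_2)^2)$. By (7) and (8),

$$\max(g_1^\sigma,g_2^\sigma)\ge-Z_0^2\sigma^{11}\quad\text{if }v_1,v_2\ge0\text{ and }g_3^\sigma\le0 . \tag{9}$$

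*The model.* Let $p\in R^{n-3}$ and $E=m-n-2$, so that $n-3\ge57+E$. Use 57 coordinates of $p$ as the coefficients of three polynomials $h_l(z)$ of degree at most 3 without constant terms. Denote $E$ further coordinates by $d_j$. The objectives are the $p_i$, the functions $-v_1$ and $-v_2$, and

$$G_l=g_l^0+h_l+|z|^4-\sum_ip_i\quad(l=1,2,3),\qquad H_j=d_jw-w^2-v_1-v_2\quad(1\le j\le E).$$

If $p\le0$, then $G_1+G_2>0$ on a punctured neighbourhood of $0$. Thus $f^0$ has the required properties.

For a nearby $f$ use the first $n-1$ objectives as the coordinates $p,-v_1,-v_2$. Consider the mapping which assigns to $p$ the derivatives of orders 1, 2 and 3 of the $G_l(\cdot,p)$ at $z=0$, together with the numbers $\partial_wH_j(0,p)$. For $f^0$ it is a submersion at $0$. Hence, for $f$ near $f^0$ and $\sigma$ small, there is $x_\sigma=(0,p^\sigma)$ near $0$ such that $\partial_wH_j(x_\sigma)=0$ and

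$$0\le G_l(z,p^\sigma)-G_l(x_\sigma)-g_l^\sigma(z)\le2|z|^4$$

on a fixed cube. A point dominating $x_\sigma$ has $v_1,v_2\ge0$. By (A) and (9), $\Delta_f(x_\sigma)\le C\sigma^{11}$.

*There are no weak solutions nearby.* Let $|x-x_\sigma|\le c\sigma^5$, and consider small increments $z$ at $x$ with $p$ fixed and $v_1,v_2\ge0$. The increment of $G_l$ is

$$\tilde g_l(z)=g_l^\sigma(z)+\ell_l(z)+O(c\sigma^5|z|^2+|z|^4),$$

where $\ell_l$ is linear with norm $O(c\sigma^5)$. The increment of $H_j$ is at most

$$Cc\sigma^5|w|-\tfrac12(w^2+v_1+v_2). \tag{10}$$

Put $\tilde Q=(\tilde g_1-\tilde g_2)/(2\sigma^9)$ and $\tilde F=(\tilde g_1+\tilde g_2)/(2\sigma^9)$. The $w$-terms of $\ell_1,\ell_2$ contribute $bZ$ to $\tilde Q$ and $b'Z$ to $\tilde F$, where $b,b'=O(c/\sigma)$.

Suppose first that $b\le\frac12$. On the line $v=0$, for $|Z|\le2\sqrt{1-b}$ and $\sigma\le c$,

$$\tilde Q=Z^3-(1-b)Z+O(c\sigma^2Z^2),\qquad\tilde F=b'Z-\sigma^2Z^2(1+O(c)).$$

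Thus $\tilde Q$ has zeros of both signs with $\frac12\le|Z|\le2\sqrt{1-b}$. At one of them $b'Z\le0$, and hence $\tilde F<0$. At that point we also have $\tilde g_3/\sigma^8=-\kappa Z^2+O(cZ^2)<0$.

Suppose next that $b>\frac12$. Take $V=(1,0)$ or $V=(0,1)$, so that $X=1$ and $Y=\pm1$. For $|Z|\le2$,

$$\tilde Q=Z^3+(b-1)Z-6Y+O(c),\qquad\tilde F=\mu(ZY-1.98)+b'Z+O(c).$$

Since $1.95^3-0.975>6$, for each sign of $Y$ the function $\tilde Q$ has a zero with $0<ZY<1.95$. For one of the two signs $b'Z\le0$, and hence $\tilde F<0$. At that point $\tilde g_3/\sigma^8\le-\kappa+O(c)<0$.

In both cases all three $\tilde g_l$ are negative at the point found, and so is (10). By (B), $x\notin WS(f)$. □

Note that these examples also rule out the conclusion of Theorem 6.2. Let $L$ exceed the Lipschitz constant of $f$. If $\Delta_f(x)<t$, then $x$ is a solution for the objective

$$f-\max(t-L|\cdot-x|,0)\,e,$$

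whose components differ from those of $f$ by at most $t$. Apply this to the points $x_\sigma$, with $t=|u|$ proportional to $\sigma^3$ or to $\sigma^{11}$. We obtain parametric problems satisfying (ii) and (iii) of Theorem 6.2 whose solution mappings are not upper Hölder of any order above $1/3$ or $5/11$, respectively. In these dimensions the difference from the scalar case cannot be removed by a small smooth change of the objectives.
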